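# How Far Can Stochastic $\ell_p$ Steepest Descent Be Accelerated? Bounded Gradients and the Norm That Measures Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) analyze nonconvex functions that are $L$-smooth in $\ell_p$ and have unbiased stochastic gradients bounded almost surely by $G$ in the dual norm $\ell_q$. We study the best possible performance in this model, for $2\le p<\infty$ and unrestricted dimension. Let $\Delta$ be the initial gap, let $T=L\Delta/\epsilon^2$, and let $\sigma>0$ bound the $\ell_q$ norm of the coordinate standard deviations. For $\epsilon\le c_p\min\{G,\sqrt{L\Delta}\}$, we prove that the sample complexity of reaching $\|\nabla f\|_q\le\epsilon$ has order
$$\min\Big\{1+\frac{\sigma^2}{\epsilon^2},\ \Big(\frac G\epsilon\Big)^p\Big\}\cdot T\cdot\exp\Big(-\Theta_p\Big(\frac\epsilon G\log^{1/p}T\Big)\Big).$$
The lower bound covers all randomized algorithms that query stochastic gradients. At a fixed small ratio $\epsilon/G$, the complexity is therefore $T^{1-o(1)}$. This barrier is specific to the dual norm. In every weaker norm $\ell_r$ with $r>q$, including the Euclidean norm when $p>2$, we show that polylogarithmically many samples in $T$ suffice at fixed $\epsilon/G$.

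## 1 Introduction

Steepest descent in $\ell_p$ connects SGD to sign-based optimizers, and it is the basis of the Stacey optimizer of Luo et al. (2025). Their main theorem shows that stochastic $\ell_p$ descent reaches $\mathbb E\|\nabla f\|_q^q\le\epsilon^q$ with $O(\epsilon^{-4q})$ samples, where $q=p/(p-1)$. They prove no accelerated nonconvex rate, and they point to the lower bound of Arjevani et al. (2023) as the obstacle.

That lower bound does not settle their model, because they also assume that stochastic gradients are bounded by $G$. The standard hard functions have gradients of order $\sqrt{L\Delta}$, and the standard hard oracle occasionally returns vectors of size $\sigma^2/\epsilon$. How much can an algorithm gain from the gradient bound, and how does the gain depend on the geometry?

**Our contributions.** All results concern $2\le p<\infty$ and unrestricted dimension. The first two assume $\sigma>0$ and $\epsilon\le c_p\min\{G,\sqrt{L\Delta}\}$.

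- **A lower bound in the dual norm.** We prove the lower bound displayed in the abstract, with no relation required between $G$ and $L\Delta$ (Section 4.1). As $\epsilon\to0$, it gives $\epsilon^{-4}$ under a coordinate variance bound and $\epsilon^{-(p+2)}$ under the gradient bound alone.
- **A matching algorithm.** Randomly repeating past displacements of $\ell_p$ descent attains the bound, up to constants in the prefactor and the exponent (Section 4.2).
- **An exponential separation between norms.** For stationarity in $\ell_r$ with $r>q$, the dependence on $T$ at fixed $\epsilon/G$ falls from nearly linear to polylogarithmic (Section 4.3).

## 2 Related Work

**Lower bounds for stationary points.** Carmon et al. (2020) and Arjevani et al. (2023) proved the Euclidean $\epsilon^{-2}$ and $\epsilon^{-4}$ bounds. We use their ideas of gated chains and random embeddings. A 2026 preprint of Jin, cited from memory, treats almost surely bounded Euclidean noise. We claim no novelty for the case $p=2$, $G^2\gtrsim L\Delta$.

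For Lipschitz functions, Kornowski and Shamir (2022) give a lower bound for Goldstein stationarity that is logarithmic in the inverse radius at fixed accuracy. Kornowski (2026) obtains a tight bound for zero-respecting methods, using chains of blocks. Its parameter restriction is the analogue of $G^2\gtrsim L\Delta$. Our construction for smooth functions needs no such restriction.

**Non-Euclidean acceleration.** For convex functions, the optimal $\ell_p$ rates are due to Nemirovskii and Nesterov (1985) and Guzmán and Nemirovski (2015). Pelleriti et al. (2026) obtain the corresponding gradient-norm rates. Our algorithms use neither convexity nor higher-order smoothness.

**Sources of the techniques.** The factor $\log^{1/p}T$ comes from tree embeddings (Bourgain, 1986; Matoušek, 1999), and the profile $W_0$ in our proof adapts Bourgain's embedding. The analysis of repeated displacements is related to Markov convexity (Lee, Naor and Peres, 2009) and to prediction at a random dyadic scale (Drucker, 2013). Our smoothing step is in the spirit of Kirchheim and Kristensen (2001). The low-dimensional subroutine in Section 4.3 is a constructive form of Ekeland's principle, with increasing thresholds as in Hollender and Zampetakis (2023).

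## 3 Preliminaries and Assumptions

Fix $2\le p<\infty$ and $q=p/(p-1)$. Constants $c,C>0$ depend only on $p$ and may change between occurrences. We write $\|\cdot\|$ for $\|\cdot\|_p$, $y_{>t}$ for the coordinates of $y$ after the $t$-th, and $y_\pm$ for positive and negative parts. Each oracle call at $\theta$ returns a vector $\tilde g$, using fresh randomness.

**Assumption 1 (Smoothness and gap).** $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for all $x,y$, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Unbiased estimate).** $\mathbb E\tilde g=\nabla f(\theta)$.

**Assumption 3 (Bounded variance).** $\operatorname{Var}(\tilde g_i)\le\sigma_i^2$ at every point, for a fixed vector with $\|\vec\sigma\|_q\le\sigma$. We allow $\sigma=\infty$.

**Assumption 4 (Bounded gradient).** $\|\tilde g\|_q\le G$ almost surely.

These are the assumptions of Luo et al., except that their bound uses the larger quantity $\|\vec\sigma\|_1$.

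Let $\mathsf N_r$ be the least number of calls with which, in every dimension, some randomized algorithm finds $\|\nabla f(\hat\theta)\|_r\le\epsilon$ with probability at least $2/3$ on every instance. The algorithm knows the parameters. Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad b=\min\Big\{1+\frac{\sigma^2}{\epsilon^2},\Big(\frac G\epsilon\Big)^p\Big\}.$$

We use the following classical facts.

- **Clarkson.** $\|\frac{v+v'}2\|^p+\|\frac{v-v'}2\|^p\le\frac12(\|v\|^p+\|v'\|^p)$.
- **Smoothness of $L_p$.** The squared norm has a $C$-Lipschitz derivative. This also holds on $\ell_p$-sums of Euclidean spaces, which embed isometrically in $L_p$.
- **Khintchine.** For independent random signs, $2^{-1/2}\|a\|_2\le(\mathbb E|\sum_e a_e\xi_e|^q)^{1/q}\le\|a\|_2$.
- **Von Bahr–Esseen.** For independent centered scalars, $\mathbb E|\sum_iZ_i|^q\le2\sum_i\mathbb E|Z_i|^q$.
- **Hoeffding–Pinelis.** The mean of $n$ independent vectors of Euclidean norm at most $G$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/(8G^2)}$.

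## 4 The Limits of Acceleration

### 4.1 A lower bound in the dual norm

**Theorem 1 (Main).** *Under Assumptions 1–4, if $\sigma>0$ and $\epsilon\le c\min\{G,\sqrt{L\Delta}\}$, then*
$$\mathsf N_q\ge c\,bT\exp\Big(-C\frac\epsilon G\log^{1/p}T\Big).$$

*Proof sketch.* In a Lipschitz function, a large gain from newly discovered coordinates requires a large displacement in those coordinates. Enforcing this at all $\log T$ scales along one path reduces its slope to about $G/\log^{1/p}T$.

We instead use $J$ progress variables with geometrically spaced weights. They share the required displacements, so the slope grows by a factor $J$ while the gap grows by $2^J$. We take $J\approx(\epsilon/G)\log^{1/p}T$.

A concave envelope in the $p$-th powers of the coordinates turns this family of paths into a smooth function without creating small gradients. Finally, each coordinate is placed behind a chain whose links take order $b$ samples to discover. The complete proof is in Appendix A.1. $\square$

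### 4.2 Attaining the bound

Algorithm 1 takes normalized $\ell_p$ descent steps. At every dyadic scale, it occasionally repeats its last displacement without consulting the oracle.

> **Algorithm 1: $\ell_p$ descent with repetition** (parameters $\eta,\pi,n$)
>
> - $\mathrm{Run}_0(x)$: draw a minibatch mean $\bar g$ at $x$. Return $x-\eta v$, where $\|v\|=1$ and $\langle\bar g,v\rangle=\|\bar g\|_q$.
> - $\mathrm{Run}_{k+1}(x)$: compute $x'=\mathrm{Run}_k(x)$. With probability $\pi$ return $2x'-x$. Otherwise return $\mathrm{Run}_k(x')$.
> - $\mathrm{Out}_0(x)=x$. A fair coin sets $\mathrm{Out}_{k+1}(x)$ to $\mathrm{Out}_k(x)$ or to $\mathrm{Out}_k(\mathrm{Run}_k(x))$.
> - Return $\mathrm{Out}_n(0)$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$\mathsf N_q\le C\,bT\exp\Big(-c\frac\epsilon G\log^{1/p}T\Big).$$

*Proof sketch.* If two consecutive displacements are close, repeating the first loses little. If they differ, uniform convexity shortens their average. One potential function balances the two effects. See Appendix A.2. $\square$

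### 4.3 Stationarity in a weaker norm

**Theorem 3.** *Under Assumptions 1, 2 and 4, let $q<r\le\infty$, $\epsilon\le G$ and $T\ge e$. Put $\kappa=(G/\epsilon)^{qr/(r-q)}$, with exponent $q$ when $r=\infty$. Then*
$$\mathsf N_r\le(C\kappa\log T)^{C\kappa}.$$

For Euclidean stationarity and $p>2$, this gives $\kappa=(G/\epsilon)^{2p/(p-2)}$.

*Proof sketch.* Add an $\ell_1$ penalty to $f$. At a point that cannot be improved on its own support, every nonzero coordinate has a large partial derivative. Assumption 4 then limits the support to $O(\kappa)$ coordinates.

We keep a stack of such points with rapidly decreasing gains. Each level contributes a coordinate that deeper levels cannot erase, so the stack has depth $O(\kappa)$. The logarithms of the gains increase lexicographically, which bounds the number of iterations. See Appendix A.3. $\square$

### 4.4 Discussion

Theorems 1 and 2 show that the minibatch rate $bT$ is optimal up to constants exactly when $G/\epsilon\gtrsim\log^{1/p}T$. This includes the usual limit $\epsilon\to0$. The savings in Theorems 2 and 3 require $\log T$ to exceed a power of $G/\epsilon$, so we make no practical claim for these algorithms.

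Theorem 1 allows arbitrarily small positive noise. It does not address exact oracles, $p=\infty$, or the optimal dependence on $\|\vec\sigma\|_1$. We also do not determine the best exponent of $\log T$ in Theorem 3.

## 5 Conclusion

For finite $p\ge2$ and positive noise, bounded gradients permit nonconvex acceleration, and its extent depends on how stationarity is measured. At a fixed small ratio $\epsilon/G$, the best possible speedup in the dual norm is $\exp(\Theta(\log^{1/p}T))$. In every weaker $\ell_r$ norm, polylogarithmically many samples suffice.

## A Proofs

### A.1 Complete Proof for Theorem 1

The theorem follows by rescaling a normalized instance.

**Lemma 4.** *There are $c_0,C_0>0$, depending only on $p$, with the following property. Let $0<s\le1$ and $\delta>0$, and let $n,m,J$ be positive integers with $J\ge s\log^{1/p}(2n)$. In some dimension, for every algorithm making fewer than $nm/(8s^2)$ calls, there is an unbiased instance $f_0$ with smoothness $C_0$, gap at most $C_02^Jn$, and*
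$$\|\tilde g\|_q\le C_0(1+sm^{1/p}),\qquad\|\vec\sigma\|_q\le C_0s\sqrt{m-1}+\delta,$$
*on which the output has $\|\nabla f_0\|_q>c_0s$ with probability at least $1/2$.*

*Proof of Theorem 1.* Set $G'=\min\{G/2,\sqrt{L\Delta}/4\}$, $Q=L\Delta/G'^2\ge16$, and
$$s=\frac{C_0\epsilon}{c_0G'}\le1,\qquad J=\lceil s\log^{1/p}Q\rceil,\qquad n=\lfloor2^{-J}Q\rfloor.$$
Then $1\le n\le Q/2$, so Lemma 4 applies. The function $f(\theta)=\frac{G'^2}{C_0L}f_0(L\theta/G')$ satisfies Assumption 1, and the threshold $c_0s$ becomes $\epsilon$.

The rescaled oracle is bounded by $G'+C\epsilon m^{1/p}$ and has $\|\vec\sigma\|_q\le C\epsilon\sqrt{m-1}+\delta G'/C_0$. For small $\delta$, Assumptions 3 and 4 therefore hold with some integer $m\ge cb$. The lower bound is $nm/(8s^2)\ge c\,bT2^{-J}$.

If $G'=G/2$, then $J\le1+C(\epsilon/G)\log^{1/p}T$. Otherwise $Q=16$ and $J\le2$. $\square$

We prove Lemma 4 in four steps. Call a map *regular* if its derivative is bounded by $C$ and is $C$-Lipschitz. Three observations will be used.

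1. Compositions of regular maps are regular. A map with bounded derivative and Taylor remainder $R(y,h)=O(\|h\|^2)$ is regular. Indeed, its derivatives at $y+h$ and $y$, applied to $h'$, differ by $R(y,h+h')-R(y,h)-R(y+h,h')$, and we may take $\|h'\|=\|h\|$.
2. $H(e)=(1+\|e\|^2)^{1/2}$ is regular on every $\ell_p$-sum of Euclidean spaces. Its gradient has dual norm $\|e\|/H(e)$.
3. If a regular function $F$ on such a space is even in each coordinate, then $F(y_+)$ is regular, with gradient $\nabla F(y_+)$. Likewise $F(y_-)$ is regular.

#### Step 1: A family of paths

Put $N=2n$ and $\alpha_j=4000\cdot2^j$. On $\mathcal S=\{S:N\ge S_1\ge\dots\ge S_J\ge0\}$ define
$$\varphi(S)=\sum_j\alpha_jS_j,\qquad X_t(S)=\varphi(S)-\varphi(S\wedge t),\qquad S_j^\tau=S_j+\tau/\alpha_j.$$
Here $S\wedge t$ is the coordinatewise minimum. For $u\in[0,N]$, let
$$\Gamma(u)=\sum_j\alpha_j^q(S_j-u)_+,\qquad W_0(u)=(\Gamma(u)^{1/q}-1)_+.$$
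For $1\le j<J$, put $\ell_j=S_j-S_{j+1}$ and
$$W_j(u)=J^{1/q}\alpha_j\ell_j^{1/q}\big(1-|u-S_{j+1}|/\ell_j\big)_+,$$
with $W_j=0$ if $\ell_j=0$. Define the continuous map $w:\mathcal S\to\mathbb R_+^N$ by $w_i(S)^p=\int_{i-1}^i\sum_{j=0}^{J-1}W_j^p$.

**Lemma 5.** *Let $S\in\mathcal S$ and $t\in\{0,\dots,N\}$.*

*(a) $w(S\wedge t)\le w(S)$, $\ w(S\wedge t)_{>t}=0$, and $X_t(S)\le16(\|w(S)_{>t}\|+1)$.*

*(b) If $0\le\tau\le1$ and $S^\tau\in\mathcal S$, then*
$$\|(w(S^\tau)-w(S))_{>t}\|\le C\tau\big(J+\log^{1/p}(2+X_t(S))\big).$$
*In particular, $\|w(S^\tau)-w(S)\|\le C\tau J/s$.*

*Proof.* (a) Truncation decreases $\Gamma$. For $j\ge1$, it either removes $W_j$, or keeps its center and does not increase $\ell_j$. All profiles vanish beyond $S_1$. This proves the first two claims.

Let $k$ be the largest index with $S_k>t$; if there is none, $X_t=0$. Put $\ell=S_k-t$. Summing geometric series gives
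$$X_t\le2\alpha_k\ell+2\sum_{j<k}\alpha_j\ell_j.$$
For $j<k$, the right half of $W_j$ lies beyond $t$ and contributes $J^{p-1}(\alpha_j\ell_j)^p/(p+1)$ to $\|w_{>t}\|^p$. Hölder's inequality gives $\sum_{j<k}\alpha_j\ell_j\le2\|w_{>t}\|$.

On $[t,S_k]$ we have $W_0+1\ge\alpha_k(S_k-u)^{1/q}$. Hence
$$\|w_{>t}\|\ge p^{-1/p}\alpha_k\ell-\ell^{1/p}\ge\alpha_k\ell/6-1.$$
Together these prove (a).

(b) Dots denote derivatives in $\tau>0$. For $j\ge1$ we have $\dot\ell_j=\dot S_{j+1}=1/(2\alpha_j)$. Thus $|\dot W_j|\le2J^{1/q}\ell_j^{-1/p}$ on a support of length at most $2\ell_j$, and $\sum_{j\ge1}\int|\dot W_j|^p\le CJ^p$.

If $k$ is the largest index with $S_k>u$, then $\dot\Gamma(u)\le C\alpha_k^{q-1}$. Since $(q-1)p=q$, we get $\dot\Gamma^p\le C|\Gamma'|$. Therefore
$$\int_t^N|\dot W_0|^p\le C\int_{\{u>t,\ \Gamma>1\}}\frac{|\Gamma'|}{\Gamma}\le C\log(1+\Gamma(t)).$$
Along the path, $\Gamma(t)\le\alpha_J^{q-1}(X_t(S)+J)$. Integrate in $\tau$, and note that taking norms over the unit intervals is a contraction. The last claim follows from $X_0\le C2^JN$ and $\log^{1/p}N\le J/s$. $\square$

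#### Step 2: A smooth envelope

For $M=(M_0,\dots,M_{N-1})\ge0$, define
$$\Phi(M)=\max\Big\{\mathbb E\big[\varphi(S)-64H(w(S)-Y)\big]:\ \mathbb E\|Y_{>t}\|^p\le M_t\ \text{for all }t\Big\}.$$
The maximum is over laws of $(S,Y)$ on $\mathcal S\times\mathbb R^N$. Clipping lets us assume $0\le Y\le w(S)$, so it is attained by compactness. The function $\Phi$ is concave and nondecreasing, with values in $[-64,C2^Jn]$. Set
$$F(y)=\Phi\big((1+\|y_{>t}\|^p)_{t<N}\big).$$

**Lemma 6.** *$F$ is regular, and $\sup_y\langle\nabla F(y),y\rangle<\infty$. For each $y\ge0$ there are numbers $0=\Lambda_0\le\Lambda_1\le\dots\le\Lambda_N$ with $\partial_iF(y)=p\Lambda_iy_i^{p-1}$ and the following property. If $t<N$ and $\|y_{>t}\|\le60$, then*
$$\Lambda_{t+1}\ge c\qquad\text{or}\qquad\sum_{u<t}(\Lambda_{u+1}^q-\Lambda_u^q)(1+\|y_{>u}\|^p)\ge cs^q.\tag{1}$$

*Proof.* Fix $y$, the corresponding vector $M$, and an optimal pair $(S,Y)$. Let $\lambda\ge0$ be a supergradient of $\Phi$ at the interior point $M$. Put $\Lambda_i=\sum_{t<i}\lambda_t$ and $\Lambda_{N+1}=\Lambda_N$. Write $\bar y=(y,1)$, and let $\bar F(v)=\Phi((\|v_{>t}\|^p)_{t<N})$ on $\mathbb R^{N+1}$.

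*Regularity.* Concavity gives
$$\bar F(\bar y+h)\le\bar F(\bar y)+\sum_i\Lambda_i\big(|\bar y_i+h_i|^p-|\bar y_i|^p\big).\tag{2}$$

For a lower bound, let $a_i=\mathbb E|Y_i|^p$. The tail sums of $(a_i)$ are dominated by those of $(|\bar y_u|^p)$. Allocating mass from the last index backwards gives a row-stochastic matrix $P$ with $P_{iu}=0$ for $u<i$ and $\sum_ia_iP_{iu}\le|\bar y_u|^p$. Define the random linear map
$$(Dh)_i=Y_i\sum_{u:\,\bar y_u\ne0}P_{iu}h_u/\bar y_u.$$
Then $D\bar y=Y$ almost surely. Jensen's inequality gives $\mathbb E\|(Dh)_{>t}\|^p\le\|h_{>t}\|^p$ for every $h$. So $(S,Y+Dh)$ is feasible at $\bar y+h$, and regularity of $H$ yields
$$\bar F(\bar y+h)\ge\bar F(\bar y)+\langle g,h\rangle-C\|h\|^2\tag{3}$$
for some $g$ with $\|g\|_q\le64$.

By (2) and (3), $\bar F$ is differentiable at $\bar y$, with $g_i=p\Lambda_i|\bar y_i|^{p-1}\operatorname{sgn}\bar y_i$. The last coordinate shows that every $\Lambda_i\le64$. Hence $\Lambda_i|\bar y_i|^{p-2}\le C|g_i|^{(p-2)/(p-1)}$. By Hölder's inequality, the remainder in (2) is at most
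$$C\sum_i\Lambda_i\big(|\bar y_i|^{p-2}h_i^2+|h_i|^p\big)\le C\|h\|^2\qquad\text{for }\|h\|\le1.$$
For larger $h$, the gradient bound controls the remainder of $F$. Thus $F$ is regular. Also $\langle\nabla F(y),y\rangle\le p\langle\lambda,M\rangle\le p(\Phi(M)-\Phi(0))$, which is bounded.

*The alternative (1).* Consider the Lagrangian
$$\mathcal L(S,Y)=\varphi(S)-64H(w(S)-Y)-\sum_i\Lambda_i|Y_i|^p.$$
The supergradient inequality bounds it everywhere by $\Phi(M)-\langle\lambda,M\rangle$. Its mean under the optimal law is at least that number. So the optimal pair maximizes $\mathcal L$ almost surely.

Write $e=w(S)-Y$. Optimality in $Y$ gives
$$\gamma:=64\nabla H(e)=(p\Lambda_iY_i^{p-1})_i.$$
By Markov's inequality, $\|Y_{>t}\|\le122$ with probability at least $1/2$. Fix a maximizer in this event.

Suppose first that $\|e\|\ge127$. Compare with $S'=S\wedge t$ and $Y'=\min\{Y,w(S')\}$. Lemma 5(a) gives $0\le w(S')-Y'\le e_{\le t}$, and so
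$$64\big(H(e)-H(e_{\le t})\big)\le X_t(S)\le16(\|e\|+123).$$
It follows that $\|e_{\le t}\|\ge\frac34\|e\|-\frac{127}4\ge\frac12\|e\|$. Therefore
$$\|\gamma_{\le t}\|_q=64\frac{\|e\|}{H(e)}\Big(\frac{\|e_{\le t}\|}{\|e\|}\Big)^{p-1}\ge c.$$

Suppose instead that $\|e\|<127$. Then $X_t(S)\le4000$, which forces $S_1\le t+\frac12<N$. Compare with $(S^\tau,Y+w(S^\tau)-w(S))$. For small $\tau$, only the first $t+1$ coordinates of $Y$ change, and $\varphi$ increases by $J\tau$. Letting $\tau\downarrow0$ and using Lemma 5(b),
$$J\le C(J/s)\|\gamma_{\le t}\|_q+CJ\gamma_{t+1}.$$

In both cases, $\gamma_{t+1}\ge c$ or $\|\gamma_{\le t}\|_q\ge cs$. The former implies $\Lambda_{t+1}\ge c$, because $Y_{t+1}\le122$. If it never occurs, then $\mathbb E\sum_{i\le t}\Lambda_i^qY_i^p\ge cs^q$. Apply the identity
$$\sum_i\Lambda_i^q|v_i|^p=\sum_{u<N}(\Lambda_{u+1}^q-\Lambda_u^q)\|v_{>u}\|^p\tag{4}$$
to $v=Y_{\le t}$, and use the constraints on $Y$. This gives (1). $\square$

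#### Step 3: A chain before each coordinate

Let $k=\lceil s^{-2}\rceil$. The variables are $\zeta=(x,z)$, with $x\in\mathbb R^n$ and $z_{i,l,\beta}$ indexed by $[n]\times[k]\times[m]$. Give them the norm
$$\|\zeta\|^p=\|x\|_p^p+\frac{s^p}m\sum_\beta\|z_{\cdot,\cdot,\beta}\|_2^p,$$
and write $\|\cdot\|_*$ for its dual.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\phi(u)=4/(1+7e^{-u})$ and $\chi(u)=u_+^2/(1+u_+^2)$. With $x_0=a_{i,0}=2$, define
$$a_{i,l}=\frac1m\sum_\beta\phi(z_{i,l,\beta})\quad(1\le l\le k),\qquad a_{i,k+1}=\phi(x_i/s),$$
$$v_i=1+\chi(x_i)+s^2\sum_{l=1}^{k+1}\Psi(a_{i,l-1})\,a_{i,l}\in[1,14],$$
$$y_{2i-1}=\Psi(x_{i-1})v_i,\qquad y_{2i}=(x_i)_+,\qquad\mathcal F(\zeta)=F(y)-H(\zeta_-).$$

**Lemma 7.** *$\mathcal F$ is regular, $\sup\mathcal F-\mathcal F(0)\le C2^Jn$, and $K:=\sup_\zeta\langle\nabla\mathcal F(\zeta),\zeta\rangle<\infty$. Whenever $x_n\le1$, we have $\|\nabla\mathcal F(\zeta)\|_*\ge cs$.*

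*Proof.* For a direction $h=(h^x,h^z)$, put
$$\eta_i^2=(h_i^x)^2+\frac{s^2}m\sum_{l,\beta}(h^z_{i,l,\beta})^2.$$
Then $\|\eta\|_p\le C\|h\|$. Since $s^2k\le2$, Cauchy–Schwarz bounds the first and second derivatives of $v_i$ along $h$ by $C\eta_i$ and $C\eta_i^2$. Observations 1–3 now give regularity.

The gap follows from the range of $\Phi$. Finiteness of $K$ follows from Lemma 6 and the boundedness of $u\phi'(u)$, $u\chi'(u)$ and $u\Psi'(u)$. The term $-H(\zeta_-)$ contributes nonpositively to it.

Every term in the chain rule for $\nabla\mathcal F$ is nonnegative, so it suffices to find one large contribution. If $\|\zeta_-\|\ge s/6$, the term $-H(\zeta_-)$ supplies one. Assume otherwise.

Let $\tau_j=\|(x_+)_{>j}\|$. Since $y_{2j+1}\le14\min\{1,(x_j)_+\}$,
$$\|y_{>2j+1}\|\le\|y_{>2j}\|\le14+15\tau_j.\tag{5}$$
Applying (4) to the even coordinates of $y$ gives
$$\|\nabla_x\mathcal F\|_q^q\ge\sum_{u<N}(\Lambda_{u+1}^q-\Lambda_u^q)\,\tau_{\lfloor u/2\rfloor}^p.\tag{6}$$

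Let $i\le n-1$ be the first index $i\ge0$ with $\tau_i\le3$. By (5), we can apply (1) at $t=2i$. For $u<2i$ we have $\tau_{\lfloor u/2\rfloor}>3$, so the second alternative, together with (5) and (6), proves the claim. The first alternative proves it by (6) if $\tau_i\ge1$.

There remains the case $\Lambda_{2i+1}\ge c$ and $\tau_i<1$. Here $x_i\ge2$, so $y_{2i+1}=v_{i+1}\ge1$ and $\partial_{2i+1}F\ge c$. It suffices to show that $\|\nabla v_{i+1}\|_*\ge cs$.

Let $l\le k$ be the first index with $a_{i+1,l}<2$, if there is one. Then $\Psi(a_{i+1,l-1})=1$. At least $m/3$ of the variables $z_{i+1,l,\beta}$ satisfy $\phi<3$, and at most $m/36$ are below $-1$. So at least $m/4$ have partial derivative at least $cs^2/m$. These derivatives have dual norm at least $cs$.

If there is no such $l$, then $-s<x_{i+1}<1$ gives
$$\partial v_{i+1}/\partial x_{i+1}=\chi'(x_{i+1})+s\phi'(x_{i+1}/s)\ge cs.\qquad\square$$

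#### Step 4: The oracle and the random embedding

*Proof of Lemma 4.* Arrange the variables into *links*, in the order
$$z_{1,1,\cdot},\ \dots,\ z_{1,k,\cdot},\ x_1,\ z_{2,1,\cdot},\ \dots,\ x_n.$$
Call the link $z_{i,l,\cdot}$ *open* if $l\ge2$ and $a_{i,l-1}>1$, or if $l=1$ and $x_{i-1}>1$. The first link is always open.

From now on, use the coordinates $sm^{-1/p}z$ in place of $z$. The space is then a standard $\ell_p$-sum of $n+m$ Euclidean blocks, one for each $x_i$ and one for each $\beta$. In these coordinates, every $z$-partial derivative of $F\circ y$ lies in $[0,Csm^{-1/q}]$.

*The oracle.* Draw $\beta$ uniformly from $[m]$. In the last open link, multiply the $\beta$-th partial derivative of $F\circ y$ by $m$ and set the others to zero. Leave all other contributions to $\nabla\mathcal F$ unchanged. The result $\hat g(\zeta)$ is unbiased and has dual norm at most $C(1+sm^{1/p})$. Each $z$-block has at most one random coordinate, with standard deviation at most $Csm^{-1/q}\sqrt{m-1}$.

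Next round each coordinate to $\check g_e=\delta'\lfloor\hat g_e/\delta'+\upsilon_e\rfloor$, with independent uniform $\upsilon_e\in[0,1)$. Rounding preserves means and zeros. Choose $\delta'$ so small that the rounding error has $\ell_1$ norm at most $\min\{1,\delta\}/(n+m)$.

*The embedding.* Replace each block by $L_p(\Omega)$, where $\Omega$ is a set of $M$ points with uniform probability. The $\ell_p$-sum of these spaces is $\ell_p^{(n+m)M}$ up to scaling. Gradients and standard deviations are measured in the corresponding $L_q$ norm. Below, $o(1)$ refers to $M\to\infty$ with everything else fixed, uniformly over algorithms.

For each coordinate $e$ of $\zeta$, draw an independent uniform sign vector $\xi_e\in\{\pm1\}^\Omega$. Let $(U\theta)_e$ be the average of $\xi_e\theta$ over the block containing $e$. The empirical distribution of sign patterns tends to the uniform one. Hence, by Khintchine's inequality, with probability $1-o(1)$,
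$$\tfrac12\|g\|_*\le\|U^*g\|_q\le2\|g\|_*\qquad\text{for all }g.\tag{7}$$

Apply $\varrho(u)=M^{1/4}\tanh(M^{-1/4}u)$ pointwise, and put
$$\zeta(\theta)=U\varrho(\theta),\qquad\Pi(\theta)=A\sqrt{1+(\|\theta\|-R)_+^2},$$
$$f_0(\theta)=\Pi(\theta)-\mathcal F(\zeta(\theta)),\qquad\tilde g=\nabla\Pi(\theta)-\varrho'(\theta)\,U^*\check g(\zeta(\theta)).$$
Here $A$ is a large constant depending only on $p$, and $R\ge1$ is chosen below, independently of $M$.

Assume (7). Since $|\varrho'|\le1$ and $|\varrho''|\le M^{-1/4}$, the derivative of $\zeta(\theta)$ has norm at most $2$ and is $o(1)$-Lipschitz. Thus $f_0$ is regular and has the required gap. Multiplication by $\varrho'$ is diagonal and contractive, so the bounds on $\check g$ give the required bounds on $\tilde g$ and on a fixed vector $\vec\sigma$.

*The gradient remains large.* Still assuming (7), suppose that $\zeta(\theta)$ has $x_n\le1$. Let $V=U^*\nabla\mathcal F(\zeta(\theta))$. By Lemma 7, $c_1s\le\|V\|_q\le C$ for some $c_1>0$. If $\|\theta\|\ge R+1$, the choice of $A$ gives $\|\nabla f_0\|_q\ge1$.

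For $\|\theta\|\le R+1$, use
$$|1-\varrho'(u)|\le M^{-1/4}|u|,\qquad|u\varrho'(u)-\varrho(u)|\le M^{-1/4}u^2.$$
Since $V$ is bounded pointwise independently of $M$, we obtain
$$\|\varrho'V\|_q\ge c_1s-o(1),\qquad\langle\varrho'V,\theta\rangle\le K+o(1).$$
Either $\nabla\Pi=0$, or $\|\theta\|>R$ and $\langle\nabla\Pi,\theta\rangle=\|\nabla\Pi\|_q\|\theta\|$. In both cases $\|\nabla\Pi\|_q\le\|\nabla f_0\|_q+K/R+o(1)$. Consequently
$$c_1s\le2\|\nabla f_0\|_q+K/R+o(1).$$
Taking $R=1+2K/(c_1s)$ gives $\|\nabla f_0\|_q>c_0s$ for large $M$.

*The algorithm does not reach $x_n$.* Condition on the algorithm's randomness and on the sampled indices $\beta$, but not on (7). Process the links in order, assigning $\lfloor m/8\rfloor+1$ calls to each $z$-link and one call to each $x$-link.

Let $\mathcal K_t$ consist of all links completed before call $t$, together with the variables of the current link indexed by the $\beta$'s of its earlier calls. The stated budget ends before $x_n$ enters this set.

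Consider an ideal run in which $\zeta_t=\zeta(\theta_t)$ is replaced by $\zeta'_t$, obtained by zeroing its coordinates outside $\mathcal K_t$. At $\zeta'_t$, every uncompleted $x$-link is zero, and every uncompleted $z$-link has
$$a_{i,l}\le\tfrac18\cdot4+\tfrac78\cdot\tfrac12=\tfrac{15}{16}.$$
The definition of $\mathcal F$ shows that its partial derivatives beyond the current link vanish. If the current link is an open $z$-link, it is the one that is subsampled. If it is a closed $z$-link, the derivatives of $F\circ y$ vanish on it. The gradient of $H(\zeta_-)$ is supported on nonzero coordinates. Thus $\check g(\zeta'_t)$ is supported in $\mathcal K_{t+1}$.

By induction, the ideal query $\theta_t$ is independent of every $\xi_e$ with $e\notin\mathcal K_t$. For such $e$, the bound $|\varrho|\le M^{1/4}$ gives $\mathbb E(\zeta_t)_e^2\le M^{-1/2}$. Hence $\zeta_t-\zeta'_t\to0$ in probability, for all queries and for the output.

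The two points agree on completed links, and the other gates are closed with a margin. So with probability $1-o(1)$ they have the same last open link. Their values of $\hat g$ then differ by $o(1)$, and their rounded values agree with probability $1-o(1)$.

The real and ideal runs therefore coincide with probability $1-o(1)$, and the output has $x_n\le1$ with probability $1-o(1)$. Averaging over $U$ gives an instance satisfying (7) on which this has probability at least $1/2$. $\square$

### A.2 Complete Proof for Theorem 2

Let $\mu=\epsilon/30$ and $G_1=G+p\mu$. Choose
$$\eta=2\mu/L,\qquad n=\lceil\log_2(L\Delta/\mu^2)\rceil,\qquad\pi=\mu n^{-1/q}/G_1\le\tfrac12.$$
For a batch of size $B$, Jensen's inequality and the von Bahr–Esseen inequality, applied coordinatewise, give
$$\mathbb E\|\bar g-\nabla f\|_q\le\min\{\sigma B^{-1/2},\ 4GB^{-1/p}\}.$$
Some $B\le Cb$ makes this at most $\mu/2$.

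By induction, $\|\mathrm{Run}_k(x)-x\|\le\eta2^k$. Define
$$P_k(x,y)=\frac{f(x)-f(y)}{\eta2^k}-\mu\Big\|\frac{y-x}{\eta2^k}\Big\|^p.$$
We claim that, for every $x$,
$$\mathbb EP_k(x,\mathrm{Run}_k(x))\ge\mathbb E\|\nabla f(\mathrm{Out}_k(x))\|_q-3\mu-k\mu/n.\tag{8}$$
For $k=0$, this follows from smoothness and $\langle\nabla f,v\rangle\ge\|\nabla f\|_q-2\|\bar g-\nabla f\|_q$.

For the induction step, draw $x'=\mathrm{Run}_k(x)$ and $x''=\mathrm{Run}_k(x')$ independently of the repetition coin. Put $u=\|2x'-x-x''\|/(\eta2^{k+1})$. Clarkson's inequality gives
$$P_{k+1}(x,x'')\ge\tfrac12\big(P_k(x,x')+P_k(x',x'')\big)+\mu u^p.$$
The function $f$ is $G$-Lipschitz, and $\|\cdot\|^p$ is $p$-Lipschitz on the unit ball. Replacing $x''$ by $2x'-x$ therefore loses at most $G_1u$. By Young's inequality,
$$\mu u^p-\pi G_1u=\mu(u^p-n^{-1/q}u)\ge-\mu/n.$$
Apply the induction hypothesis at $x$ and, conditionally, at $x'$. The average of the two gradient terms is the term for $\mathrm{Out}_{k+1}(x)$. This proves (8).

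Since $P_n(0,\cdot)\le\Delta/(\eta2^n)\le\mu/2$, the output has expected gradient norm at most $4.5\mu=0.15\epsilon$. The expected number of batches is
$$\tfrac12\sum_{k<n}(2-\pi)^k\le2^ne^{-n\pi/2}\le CT\exp\Big(-c\frac\epsilon G\log^{1/p}T\Big).$$
Stop the algorithm after six times this number of batches. Two applications of Markov's inequality bound the failure probability by $0.15+\frac16<\frac13$. $\square$

### A.3 Complete Proof for Theorem 3

Define $\mu$ by $3\mu=G(\epsilon/G)^{r/(r-q)}$, with exponent $1$ when $r=\infty$. Since
$$\|\nabla f\|_r\le G^{q/r}\|\nabla f\|_\infty^{1-q/r},$$
it suffices to find $\|\nabla f\|_\infty\le3\mu$. Set
$$k=\lceil(2G/\mu)^q\rceil\le C\kappa,\qquad\eta=\frac\mu{2L},\qquad\lambda=\frac\mu{8k+24},\qquad\rho=\frac\lambda{8Gk(k+2)}.$$

We work on the lattice $\eta\mathbb Z^d$ with $P=f+\mu\|\cdot\|_1$. This function is $2G$-Lipschitz in $\ell_1$, and $P(0)-\inf P\le\Delta$.

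Write $x\to_ay$ if $P(y)\le P(x)-a\|y-x\|_1$. This relation is transitive. Call $y$ *$a$-stable* if $P(z)\ge P(y)-a\|z-y\|_1$ for every lattice point $z$ supported in $\operatorname{supp}y$.

If $a\le\mu/4$, an $a$-stable point has at most $k$ nonzero coordinates. To see this, move one nonzero coordinate a lattice step toward zero. Stability and smoothness give
$$\eta|\partial_if(y)|+\mu\eta/4-\mu\eta\ge-\mu\eta/4.$$
Thus $|\partial_if(y)|\ge\mu/2$ on the support, whereas $\|\nabla f(y)\|_q\le G$.

Lemma 8 below provides a routine $\mathrm{Polish}(x,a)$ that returns an $(a+\lambda)$-stable point $y$ with $x\to_ay$.

Function differences are estimated by sampling $\langle\tilde g,y-x\rangle$ at a uniform point of the segment $[x,y]$. This is unbiased for $f(y)-f(x)$ and is bounded by $G\|y-x\|_1$. If $x\to_\lambda y$, we can therefore estimate $P(x)-P(y)$ within $10\%$ using $C(G/\lambda)^2\log(2/\beta)$ calls, with failure probability $\beta$. Since $\|\tilde g\|_2\le G$, the same number of calls estimates a gradient within $\mu/2$ in $\ell_\infty$.

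> **Algorithm 2: Descent with a stack of sparse points**
>
> Start with the stack $x^1=0$. For the current stack $x^1,\dots,x^j$, write $\Gamma_i=P(x^i)-P(x^{i+1})$. Repeat:
>
> 1. **Merge.** If $j\ge3$ and the estimated ratio $\Gamma_{j-1}/\Gamma_{j-2}$ exceeds $3\rho/4$, replace $x^{j-1},x^j$ by $\mathrm{Polish}(x^j,(2j-2)\lambda)$ and begin the next iteration.
> 2. **Test.** Estimate $\nabla f(x^j)$. If every entry has magnitude at most $5\mu/2$, return $x^j$.
> 3. **Push.** Move one lattice step against a larger entry, reaching $x'$. Append $\mathrm{Polish}(x',(2j+2)\lambda)$.

Assume for now that all estimates are accurate. A merge implies $\Gamma_{j-1}\ge\rho\Gamma_{j-2}/2$, and declining to merge implies $\Gamma_{j-1}\le\rho\Gamma_{j-2}$. The step in a push follows a partial derivative of magnitude at least $2\mu$, so it decreases $P$ by at least $3\mu\eta/4$.

As long as $j\le k+2$, both operations preserve the following invariants:

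- $x^i$ is $(2i+1)\lambda$-stable, and hence has at most $k$ nonzero coordinates.
- $x^i\to_{(2i+2)\lambda}x^{i+1}$ and $\Gamma_i\ge\mu\eta/2$.
- $\Gamma_{i+1}\le\rho\Gamma_i$, except possibly for the last pair. Just before a push there is no exception.

*The stack stays short.* Consider the moment before a push, and fix $i<j$. Let $z$ be the restriction of $x^{i+1}$ to $\operatorname{supp}x^i$. Then $\|z-x^i\|_1\le\Gamma_i/((2i+2)\lambda)$. Stability of $x^i$ gives
$$P(z)\ge P(x^i)-\frac{2i+1}{2i+2}\Gamma_i=P(x^{i+1})+\frac{\Gamma_i}{2i+2}.$$
By the Lipschitz bound and sparsity, some coordinate $e_i\notin\operatorname{supp}x^i$ satisfies
$$|x^{i+1}_{e_i}|\ge\frac{\Gamma_i}{4Gk(k+2)}=\frac{2\rho\Gamma_i}\lambda.$$

Every later point of the stack is within $\ell_1$ distance $\sum_{l>i}\Gamma_l/(2\lambda)\le\rho\Gamma_i/\lambda$ of $x^{i+1}$. So $e_i$ belongs to the support of each of them. Hence $e_1,\dots,e_{j-1}$ are distinct elements of $\operatorname{supp}x^j$, and $j\le k+1$ before the push. By induction, the stack never exceeds $k+2$ points.

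*Counting iterations.* Form the vector with entries
$$\big\lfloor\log_{1+\rho/2}\big(2\Gamma_i/(\mu\eta)\big)\big\rfloor,\qquad i<j,$$
and pad it with $-1$ to length $k+1$. Every merge and every push increases this vector lexicographically. Since $\Gamma_i\le\Delta$, $\rho^{-1}\le Ck^4$ and $\epsilon/\mu\le k$, there are at most $(Ck\log T)^{Ck}$ iterations.

By Lemma 8, the total number of estimates has a bound of the same form. Take $\beta$ to be one third of its reciprocal, and stop the algorithm if any of these bounds is exceeded. A union bound proves the theorem. $\square$

**Lemma 8.** *Let $x$ be a lattice point with at most $k+1$ nonzero coordinates and $P(x)\le P(0)$. Let $0\le a\le\mu$. One can find an $(a+\lambda)$-stable $y$ with $x\to_ay$ using $(Ck\log T)^{Ck}$ estimates. Each costs $(Ck\log T)^C\log(2/\beta)$ calls and fails with probability at most $\beta$.*

*Proof.* Let $Z$ be the set of lattice points supported in $\operatorname{supp}x$. Put $\delta_i=2^{-i}\Delta$, and let $n\ge1$ be minimal with $\delta_n\le\lambda\eta/2$. Then $n\le C\log(kT)$. Set $a_i=a+i\lambda/(2n)$.

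Starting from $y_0=x$, we construct points $y_i\in Z$ with $x\to_ay_i$ and
$$P(z)+a_i\|z-y_i\|_1\ge P(y_i)-\delta_i\qquad\text{for all }z\in Z.\tag{9}$$
The gap bound gives (9) for $i=0$.

Given $y_i$, let $Q(z)=P(z)+a_{i+1}\|z-y_i\|_1$, which is $4G$-Lipschitz. By (9), every $z\in Z$ with $Q(z)\le Q(y_i)$ lies within distance $2n\delta_i/\lambda$ of $y_i$. The points of $Z$ in this ball have a $\delta_i/(32G)$-net of size at most $(CGn/\lambda)^{k+1}$.

At each net point, estimate $Q(z)-Q(y_i)$ within $\delta_i/8$. This takes $C(Gn/\lambda)^2\log(2/\beta)$ calls. Let $y_{i+1}$ be the point with the smallest estimate if that estimate is at most $-\delta_i/8$. Otherwise let $y_{i+1}=y_i$. In either case,
$$Q(y_{i+1})\le Q(y_i),\qquad Q(y_{i+1})\le\min_ZQ+\delta_{i+1}.$$
The first inequality gives $y_i\to_ay_{i+1}$. The second, with the triangle inequality, gives (9) at $i+1$.

Distinct lattice points are at distance at least $\eta$. The final error $\delta_n$ is therefore at most $(\lambda/2)\|z-y_n\|_1$ for every $z\ne y_n$. Hence $y_n$ is $(a+\lambda)$-stable. $\square$
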